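\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pregret}{\overline{\mathcal{R}}}

\title{A Short Proof for Prediction with Corrupted Expert Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Amir, Attias, Koren, Livni and Mansour proved that Multiplicative Weights with step sizes $\sqrt{\log(N)/t}$ has expected pseudo regret $O(\log(N)/\Delta+C)$ against $N$ stochastic experts with gap $\Delta$, when an adaptive adversary corrupts the feedback by a total amount $C$.
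We give a short proof of this theorem, with the explicit bound $25\log(N)/\Delta+4C$.
Earlier proofs go through a second-order regret bound, an entropy inequality and a self-bounding argument.
Ours needs none of the three.
It adapts the two-phase analysis of Mourtada and Ga\"iffas, and uses only Hoeffding's lemma and the textbook $O(\sqrt{T\log N})$ regret bound, whose proof we include.
\end{abstract}

\section{Introduction}

In prediction with expert advice, a learner repeatedly spreads its weight over $N$ experts and tries to lose little more than the best of them.
For arbitrary losses, the Multiplicative Weights (MW) algorithm \citep{littlestone1994,freund1997} keeps this excess, the regret, within the optimal $O(\sqrt{T\log N})$ after $T$ rounds.
Much smaller regret is possible when the losses are i.i.d.\ and the best expert leads by a gap $\Delta$ in expectation: the rate is then $O(\log(N)/\Delta)$ for every horizon (e.g., \citealp{gaillard2014}).
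\citet{mourtada2019} showed that MW with its usual decreasing step sizes already attains this rate.

Between these two regimes lies the adversarially-corrupted stochastic setting, introduced for bandits by \citet{lykouris2018}.
The losses are i.i.d., but an adversary alters what the learner sees, by an unknown total amount $C$.
The main theorem of \citet{amir2020} states that the same algorithm has expected pseudo regret $O(\log(N)/\Delta+C)$ in this setting.

We know of two earlier proofs, both based on the self-bounding technique (see \citealp{zimmert2021}).
\citet{amir2020} derive a second-order regret bound from a local-norm analysis of Follow the Regularized Leader.
That bound contains the entropies of the iterates, which they control by a dedicated inequality.
They then bound the entropy terms and the second-order terms by fractions of the pseudo regret, and solve for it.
\citet{ito2021} also starts from a second-order bound with entropy terms.
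He estimates the entropy through the weight of the best expert, and bounds the resulting sum over all possible sequences of weights.
This yields a sharper dependence on $C$ when regret is measured on the corrupted losses, and applies to a wider class of environments.
We do not reprove those extensions.

Here we show that the theorem of \citet{amir2020} has a direct proof of about half a page, for the same algorithm, the same step sizes and the same fully adaptive adversary.
Corruption changes the cumulative loss difference of two experts by at most $2C$, while the best expert gains at least $\Delta$ per round on average.
After $t_0\approx C/\Delta+\log(N)/\Delta^2$ rounds this gain outweighs both the corruption and the noise, and the expected weights of the other experts become summably small.
Before $t_0$, the worst-case regret bound is already enough, since
\[
    C+\sqrt{t_0\log N}
    \;\approx\;
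    C+\sqrt{C\cdot\frac{\log N}{\Delta}}+\frac{\log N}{\Delta}
    \;\approx\;
    C+\frac{\log N}{\Delta}.
\]

The split into a worst-case phase and a phase of decaying weights is due to \citet{mourtada2019}, who used it for uncorrupted losses.
As \citet{amir2020} point out, the uncorrupted guarantee does not by itself give robustness.
Mourtada and Ga\"iffas also have a bound for arbitrary sequences in which one expert eventually leads linearly, but it carries an extra term $\log(1/\Delta)/\Delta$.
Our contribution is to show that their method gives the optimal corrupted rate once the first phase is lengthened by order $C/\Delta$ and the later weights are dominated by a function of the uncorrupted losses alone.
We bound the expectation of that function by a single exponential moment.
This device is also known: see \citet{bilodeau2023}, and the analysis of Online Mirror Descent in \citet{amir2020}.

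\section{Preliminaries}

\subsection{Problem setup}

We use the model of \citet{amir2020}.
There are $N\ge2$ experts, and loss vectors $\ell_1,\dots,\ell_T\in[0,1]^N$ are drawn i.i.d.\ with mean $\mu$.
The best expert $i^\star=\arg\min_i\mu_i$ is unique.
We write $\Delta_i=\mu_i-\mu_{i^\star}$ and $\Delta=\min_{i\ne i^\star}\Delta_i\in(0,1]$.
Round $t$ has three steps:
\begin{enumerate}
    \item[(1)] $\ell_t$ is drawn, independently of everything that happened before;
    \item[(2)] knowing $\ell_t$ and the whole past, the adversary chooses $\tilde\ell_t\in[0,1]^N$;
    \item[(3)] knowing only $\tilde\ell_1,\dots,\tilde\ell_{t-1}$, the learner plays a probability vector $p_t$, and is then shown $\tilde\ell_t$.
\end{enumerate}
The adversary has a budget $C\ge0$, the \emph{corruption level}, and must keep $\sum_{t=1}^T\|\tilde\ell_t-\ell_t\|_\infty\le C$.
The learner knows neither $C$ nor $\Delta$.
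Its \emph{pseudo regret} after $n$ rounds is
\[
    \pregret_n=\sum_{t=1}^n\sum_{i\ne i^\star}p_{t,i}\,\Delta_i .
\]

We measure losses relative to the best expert, setting $x_{t,i}=\ell_{t,i}-\ell_{t,i^\star}$ and $\tilde x_{t,i}=\tilde\ell_{t,i}-\tilde\ell_{t,i^\star}$.
Thus $x_{t,i}\in[-1,1]$ has mean $\Delta_i$, and by the triangle inequality
\begin{equation}\label{eq:budget}
    \sum_{t=1}^T\|\tilde x_t-x_t\|_\infty\le 2C .
\end{equation}

\subsection{Multiplicative Weights}

The adaptive MW algorithm \citep{auer2002}, run on the observed losses, plays
\begin{equation}\label{eq:mw}
    p_{t,i}=\frac{e^{-\eta_t\sum_{s<t}\tilde\ell_{s,i}}}{\sum_{j=1}^N e^{-\eta_t\sum_{s<t}\tilde\ell_{s,j}}},
    \qquad
    \eta_t=\sqrt{\frac{\log N}{t}} ,
\end{equation}
where logarithms are natural.
We need two standard facts.
The first is \emph{Hoeffding's lemma} \citep[Lemma~A.1]{cesa2006}: if a random variable $X$ takes values in an interval of length $b$, then $\E e^{\lambda(X-\E X)}\le e^{\lambda^2b^2/8}$ for every real $\lambda$.
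The second is the worst-case regret bound of MW.

\begin{lemma}[\citealp{chernov2010}; see also \citealp{cesa2006}, Theorem~2.3]\label{lem:worst}
For every $n\ge1$, every sequence $\tilde\ell_1,\dots,\tilde\ell_n\in[0,1]^N$ and every expert $j$, the algorithm in Eq.~\eqref{eq:mw} satisfies
\[
    \sum_{t=1}^n\big(p_t\cdot\tilde\ell_t-\tilde\ell_{t,j}\big)
    \le \frac{\log N}{\eta_n}+\frac18\sum_{t=1}^n\eta_t
    \le \frac54\sqrt{n\log N}.
\]
\end{lemma}

The lemma follows from Hoeffding's lemma in a few lines, which we recall in Section~\ref{sec:worst}.

\section{Main Results}

We first prove the theorem of \citet{amir2020}.
We then note that the proof extends to an adversary that has no fixed budget.

\subsection{A two-phase analysis with decreasing step sizes}

\begin{theorem}\label{thm:main}
In the adversarially-corrupted stochastic setting with corruption level $C$, the adaptive MW algorithm in Eq.~\eqref{eq:mw} satisfies, for every $T$,
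\[
    \E\big[\pregret_T\big]\le\frac{25\log N}{\Delta}+4C .
\]
\end{theorem}

Both terms are necessary up to constant factors \citep{mourtada2019,amir2020}.
For comparison, the original proof gives the constants $1744$ and $32$ in place of $25$ and $4$.

The first phase ends at time
\[
    t_0=\frac{8C+4}{\Delta}+\frac{9\log N}{\Delta^2},
\]
which is chosen so that a single inequality serves both phases.

\begin{observation}\label{obs:t0}
For all $t\ge0$, we have $\;2C+1+\frac32\sqrt{t\log N}\le\frac14\Delta\,(t+t_0)$.
\end{observation}

\begin{proof}
After cancelling $2C+1$, this is the AM--GM inequality for $\Delta t/4$ and $9\log(N)/(4\Delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Rounds $t\le t_0$.}
Let $n=\min\{T,\lfloor t_0\rfloor\}$.
By Eq.~\eqref{eq:budget}, Lemma~\ref{lem:worst} with $j=i^\star$, and Observation~\ref{obs:t0}, in this order,
\begin{equation}\label{eq:early}
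    \sum_{t=1}^n p_t\cdot x_t
    \;\le\; 2C+\sum_{t=1}^n p_t\cdot\tilde x_t
    \;\le\; 2C+\frac54\sqrt{n\log N}
    \;\le\; \frac{\Delta t_0}{2}.
\end{equation}
Since $p_t$ is independent of $x_t$, the left-hand side has expectation $\E[\pregret_n]$.

\medskip\noindent
\emph{Rounds $t_0<t\le T$.}
Fix $i\ne i^\star$, and let $S_{t,i}=\sum_{s<t}(\Delta_i-x_{s,i})$.
This is a sum of independent centered variables, on which the adversary has no influence.
By Eq.~\eqref{eq:budget} and $\Delta_i\le1$, and then by Observation~\ref{obs:t0} and $\frac14\Delta(t+t_0)\le\frac12\Delta_i t$,
\[
    -\sum_{s<t}\tilde x_{s,i}
    \;\le\; S_{t,i}-\Delta_i t+2C+1
    \;\le\; S_{t,i}-\frac12\Delta_i t-\frac32\sqrt{t\log N}.
\]
Multiplying by $\eta_t$ and exponentiating, we get
\begin{equation}\label{eq:late}
    p_{t,i}
    \;\le\;\frac{p_{t,i}}{p_{t,i^\star}}
    \;=\;e^{-\eta_t\sum_{s<t}\tilde x_{s,i}}
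    \;\le\; N^{-3/2}\,e^{\eta_tS_{t,i}}\,e^{-\frac12\Delta_i\sqrt{t\log N}} .
\end{equation}
Hoeffding's lemma, applied to each summand of $S_{t,i}$, gives $\E e^{\eta_tS_{t,i}}\le e^{t\eta_t^2/2}=\sqrt N$.
As $\sum_{t\ge1}e^{-a\sqrt t}\le\int_0^\infty e^{-a\sqrt u}\,du=2/a^2$ for $a>0$, it follows that
\begin{equation}\label{eq:tail}
    \E\big[\pregret_T-\pregret_n\big]
    \;\le\;\sum_{i\ne i^\star}\frac{\Delta_i}{N}\sum_{t\ge1}e^{-\frac12\Delta_i\sqrt{t\log N}}
    \;\le\;\sum_{i\ne i^\star}\frac{8}{N\Delta_i\log N}
    \;\le\;\frac{8}{\Delta\log N}.
\end{equation}

\medskip\noindent
Adding the two phases, and using $\Delta\le1$ and $\log N\ge\log 2$,
\[
    \E\big[\pregret_T\big]
    \;\le\; 4C+2+\frac{9\log N}{2\Delta}+\frac{8}{\Delta\log N}
    \;\le\; 4C+\frac{25\log N}{\Delta}.
    \qedhere
\]
\end{proof}

\begin{remark}
Eq.~\eqref{eq:late} relies on Eq.~\eqref{eq:mw} weighting all past losses by the \emph{current} step size, so that corruption moves the exponent by at most $2\eta_tC$, which fades with time.
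The Online Mirror Descent variant of MW keeps the weight $\eta_s$ on round $s$ forever, and this step breaks down.
\citet{amir2020} prove that this variant is indeed less robust.
\end{remark}

\subsection{Random corruption levels}

An adaptive adversary spends a random amount, so one may prefer to let $C$ denote the realized total instead of a budget.
The self-bounding proof then gives a bound in terms of $\E[C]$.
So does ours, after one more step, which is given in Section~\ref{sec:random}.

\begin{theorem}\label{thm:random}
Suppose that the adversary has no budget, and let $C$ be the random variable $\sum_{t=1}^T\|\tilde\ell_t-\ell_t\|_\infty$.
Then the adaptive MW algorithm in Eq.~\eqref{eq:mw} satisfies
\[
    \E\big[\pregret_T\big]\le\frac{33\log N}{\Delta}+8\,\E[C] .
\]
\end{theorem}

\section{Proofs}

\subsection{The worst-case bound}\label{sec:worst}

\begin{proof}[Proof of Lemma~\ref{lem:worst}]
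This is the classical potential argument.
Let
\[
    F_t(\eta)=-\frac1\eta\log\Big(\frac1N\sum_{i=1}^N e^{-\eta\sum_{s\le t}\tilde\ell_{s,i}}\Big).
\]
Then $F_0=0$, and each $F_t$ is nonincreasing in $\eta>0$ by the power mean inequality.
Hoeffding's lemma, applied to $\tilde\ell_{t,i}$ with $i$ drawn from $p_t$, gives
\[
    p_t\cdot\tilde\ell_t-\frac{\eta_t}{8}
    \;\le\;-\frac1{\eta_t}\log\sum_{i=1}^N p_{t,i}\,e^{-\eta_t\tilde\ell_{t,i}}
    \;=\;F_t(\eta_t)-F_{t-1}(\eta_t).
\]
Since $F_t(\eta_t)\le F_t(\eta_{t+1})$, the right-hand sides for $t=1,\dots,n$ add up to at most $F_n(\eta_n)$.
Keeping only the term $i=j$ in $F_n$ shows that $F_n(\eta_n)\le\sum_{t\le n}\tilde\ell_{t,j}+\log(N)/\eta_n$.
This proves the first inequality, and the second follows from $\sum_{t\le n}t^{-1/2}\le2\sqrt n$.
\end{proof}

\subsection{Analysis for random corruption levels}\label{sec:random}

We use Ville's inequality \citep{ville1939}: a nonnegative supermartingale $(Z_k)$ with $Z_0=1$ satisfies $\Pr(\max_kZ_k\ge z)\le1/z$ for all $z>0$.

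\begin{proof}[Proof of Theorem~\ref{thm:random}]
Define $t_0$ and $n$ as before; they are now random.
Eq.~\eqref{eq:early}, and Eq.~\eqref{eq:late} for $t>t_0$, hold for every realization.
The right-hand side of Eq.~\eqref{eq:late} is nonnegative and does not involve $C$, so summing it over all $t\le T$ again gives Eq.~\eqref{eq:tail}.

It remains to bound $M_k=\pregret_k-\sum_{t\le k}p_t\cdot x_t$ at the random time $k=n$.
Given the past, each increment of $M_k$ has mean zero and lies in an interval of length $2$.
By Hoeffding's lemma, $e^{\Delta M_k-\Delta^2k/2}$ is therefore a supermartingale.
Ville's inequality shows that $Y=\max_{0\le k\le T}(M_k-\Delta k/2)$ satisfies $\Pr(Y\ge u)\le e^{-\Delta u}$ for $u\ge0$, so $\E[Y]\le1/\Delta$.
By Eq.~\eqref{eq:early} and $n\le t_0$, we have $\pregret_n\le\frac12\Delta t_0+M_n\le\Delta t_0+Y$.
Hence
\[
    \E\big[\pregret_T\big]
    \;\le\; 8\,\E[C]+4+\frac{9\log N}{\Delta}+\frac1\Delta+\frac{8}{\Delta\log N}
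    \;\le\; 8\,\E[C]+\frac{33\log N}{\Delta}.
    \qedhere
\]
\end{proof}

\end{document}
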